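# Robust Linear Regression at Every Corruption Level: A Sum-of-Squares Prékopa Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give polynomial-time estimators for linear regression that tolerate any fixed fraction of adversarial outliers, when the covariates follow an arbitrary centered log-concave distribution with unknown covariance. At corruption rate $\epsilon<1/2$ and noise level $\sigma$, the error is $O(\sigma/(1-2\epsilon))$. When only an $\alpha$-fraction of the data are inliers, we output $O(1/\alpha)$ hyperplanes, one of which has error $O(\sigma/\alpha)$. These rates are optimal as $\epsilon\to1/2$ and $\alpha\to0$.

Both results follow from a transfer principle. Every strict polynomial inequality among the moments of isotropic log-concave laws in a fixed dimension has a sum-of-squares proof for the marginals of every isotropic log-concave distribution. The degree of the proof does not depend on the ambient dimension. In particular, all log-concave distributions have polynomial-size certificates of anti-concentration.

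## 1 Introduction

An estimator for robust regression is judged by how its error grows with the fraction of outliers, and by how large that fraction may be. For the first question, Bakshi and Prasad [BP21], building on Klivans, Kothari and Meka [KKM18], obtained the rate $\epsilon^{1-1/k}$ in polynomial time. They assume that $k$ moments of the covariates have sum-of-squares (SoS) certificates, and they replace independence of the noise by a polynomial inequality. Storozhenko [Sto26] has since shown that all log-concave distributions have the required certificates.

These estimators need $\epsilon$ to be below a small constant, and moment bounds alone cannot remove this restriction. The uniform distribution on $\{\pm1\}^d$ has subgaussian moments but puts half its mass on a hyperplane, so identifiability fails at $\epsilon=1/4$. Larger corruption rates call for *anti-concentration*: no thin slab may carry much mass.

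Log-concave distributions are anti-concentrated because, by Prékopa's theorem, their marginals are log-concave. An SoS algorithm needs a low-degree proof of this fact, valid for all directions at once. To our knowledge, constant-degree proofs were known only for affine images of rotationally invariant laws. This leads to the following question.

> *Can efficient estimators use the full shape of log-concave marginals, and thereby attain optimal rates all the way to the breakdown point and beyond?*

We show that they can, by proving a form of Prékopa's theorem inside the SoS proof system.

### 1.1 Our Results

Throughout, $\mathcal D$ is an unknown centered log-concave distribution on $\mathbb R^d$ with invertible covariance $\Sigma$, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The noise level $\sigma>0$ is given. There is no bound on the hyperplane $\Theta^*$ or on the condition number of $\Sigma$.

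**Model 1.1 (Strong Contamination).** Draw $x_1^*,\dots,x_n^*$ independently from $\mathcal D$. An adversary sees them and outputs pairs $(x_i,y_i)$. At least $(1-\epsilon)n$ indices are *good*, meaning that $x_i=x_i^*$ and $|y_i-\langle\Theta^*,x_i\rangle|\le\sigma$.

**Model 1.2 (List Decoding).** Among $n$ pairs $(x_i,y_i)$ there are $m=\alpha n$ *inliers*, whose covariates are independent draws from $\mathcal D$. At least half of the inliers are *good*, meaning that $|y_i-\langle\Theta^*,x_i\rangle|\le\sigma$. Everything else is chosen by an adversary who sees these draws.

Our main theorem is structural. For $z\in\mathbb R^\ell$ and a nonzero multi-index $a\in\mathbb N^\ell$, write $z^a=\prod_i z_i^{a_i}$. The symbol $\vdash_D$ denotes an SoS proof of degree $D$.

**Theorem 1.3 (SoS Prékopa Theorem).** *Fix $\ell\ge1$. Let $\Psi$ be a polynomial in finitely many moments such that $\Psi\big((\mathbb E\,Y^a)_a\big)>0$ for every isotropic log-concave $Y\in\mathbb R^\ell$. There is $D=D(\Psi,\ell)$ such that, for every $d\ge\ell$ and every isotropic log-concave $\mu$ on $\mathbb R^d$,*
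$$\{v^\top v=I_\ell\}\ \vdash_D\ \Psi\Big(\big(\mathbb E_{x\sim\mu}(v^\top x)^a\big)_a\Big)\ge0,$$
*where the variables are the entries of $v\in\mathbb R^{d\times \ell}$.*

For example, each moment of a marginal is certifiably bounded by the best constant valid on the line, up to an arbitrarily small slack. The consequence we need is the following.

**Corollary 1.4 (Certifiable Anti-Concentration).** *For all $\delta,\gamma>0$ there are an even polynomial $p\ge \mathbf 1_{[-\delta,\delta]}$ and a degree $D$ such that every isotropic log-concave $\mu$, in every dimension, satisfies*
$$\{\|v\|^2=1\}\ \vdash_D\ \mathbb E_{x\sim\mu}\,p(\langle v,x\rangle)\le2\delta+\gamma .$$

This yields two estimators.

**Theorem 1.5 (Optimal Breakdown Point).** *For every $\epsilon<1/2$ there are a constant $C_\epsilon$ and an algorithm running in time $n^{C_\epsilon}$ with the following guarantee. Given $n\ge(2d)^{C_\epsilon}$ samples from Model 1.1, with probability $0.99$ it outputs $\hat\Theta$ such that*
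$$\|\hat\Theta-\Theta^*\|_\Sigma\le \frac{48\,\sigma}{1-2\epsilon}.$$

**Theorem 1.6 (List-Decodable Regression).** *For every $\alpha>0$ there are a constant $C_\alpha$ and an algorithm running in time $n^{C_\alpha}$ with the following guarantee. Given $n\ge(2d)^{C_\alpha}$ samples from Model 1.2, it outputs $O(1/\alpha)$ vectors. With probability $0.9$, one of them satisfies*
$$\|\hat\Theta-\Theta^*\|_\Sigma\le O(\sigma/\alpha).$$
*The implied constants are absolute.*

Both rates are optimal, even for independent noise (Theorem 6.1).

**Remark 1.7.** Theorem 1.5 covers the agnostic setting of [BP21]. Let $\mathrm{err}$ be the optimal least-squares loss, and take $\sigma^2=8\,\mathrm{err}/(1-2\epsilon)$. By Markov's inequality, larger residuals can be counted as corruptions. The resulting error is $O\big((1-2\epsilon)^{-3/2}\,\mathrm{err}^{1/2}\big)$.

**Remark 1.8.** The proof of Theorem 1.3 uses compactness, so we give no explicit bound on $D$, $C_\epsilon$ or $C_\alpha$. Statistical query lower bounds indicate that the exponent must grow at least polynomially in $1/\alpha$, even for Gaussian covariates [DKPPS21].

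| Estimator | Covariates | Corruption tolerated | Time |
|---|---|---|---|
| [KKM18, BP21] with [Sto26] | Includes all log-concave laws | Small constant $\epsilon$ | Polynomial |
| [KKK19, RY20, IK22] | Gaussian and some rotationally invariant laws | Any fixed $\alpha$ | Polynomial |
| [BKRTV24] | Includes certain product laws and $\ell_p$ balls | Any fixed $\alpha$ | Quasi-polynomial |
| **Theorems 1.5 and 1.6** | **All log-concave laws** | **Any fixed $\epsilon<1/2$ or $\alpha>0$** | **Polynomial** |

### 1.2 Related Work

**Robust Regression.** Most efficient algorithms address small $\epsilon$; see [KKM18, BP21, PJL20, DKPP23, ABCS26]. The program behind Theorem 1.5 is a relaxation of Rousseeuw's least median of squares [Rou84].

**Anti-Concentration and List Decoding.** Karmalkar, Klivans and Kothari [KKK19] and Raghavendra and Yau [RY20] introduced certifiable anti-concentration. We use their minimum-norm pseudo-distributions and their rounding by conditioning. Our treatment of unknown covariance draws on the splitting and filtering ideas of [DKS18, IK22]. The closest earlier work on certificates is by Bakshi, Kothari, Rajendran, Tulsiani and Vijayaraghavan [BKRTV24], who went beyond rotational invariance at quasi-polynomial cost.

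**Certificates for Moments.** Upper bounds on moments are certifiable for Poincaré [KS17], subgaussian [DHPT24] and log-concave [Sto26] distributions. We use the last two results as black boxes. To our knowledge, the use of stochastic localization for SoS certificates is due to [Sto26].

**The $L^2$ Method.** The classical argument behind Section 4.1 is Hörmander's $L^2$ method for the Brascamp–Lieb inequality. Cordero-Erausquin [Cor05] used this method to prove Prékopa's theorem. Our contribution is to carry it out when the direction is only a pseudo-distribution.

## 2 Technical Overview

### 2.1 Anti-Concentration implies Identifiability

Suppose $\Theta$ and $\Theta^*$ both fit a $\beta$-fraction of the clean sample within $\sigma$. On those points $|\langle\Theta-\Theta^*,x\rangle|\le2\sigma$. An isotropic log-concave density on the line is at most $1$, so $\|\Theta-\Theta^*\|_\Sigma\lesssim\sigma/\beta$. The task is to make this argument valid for pseudo-distributions over $\Theta$.

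### 2.2 Pseudo-Marginals are Log-Concave

If Theorem 1.3 failed, there would be counterexamples of unbounded degree and dimension. In the limit, $Z=v^\top x$ becomes an operator on a Hilbert space, and it has a genuine spectral law $\pi$. We prove that $\pi$ is log-concave.

**Quadratic Inequalities.** Suppose an inequality is quadratic in a test function. If the test function depends polynomially on $v$, then the inequality is automatically a sum of squares in $v$, as observed in [KS17]. This gives us Bochner's inequality and gradient bounds for the Langevin semigroup.

**A Non-Polynomial Equation.** The $L^2$ method also solves a Poisson equation for a measure reweighted by a function of $Z$. The solution is not a polynomial in $v$. We instead write the equation as $g+\langle\nabla W(Z),Kg\rangle=\psi(Z)$, where $K$ comes from the *unweighted* equation and preserves polynomials. For strongly log-concave measures, $K$ is bounded independently of the dimension. The method of continuity then solves the equation in the limit space.

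**Localization.** A short run of Eldan's stochastic localization makes any log-concave measure strongly log-concave, while barely changing its marginal moments. A conditioning lemma then makes those moments deterministic.

### 2.3 Efficient Algorithms via Sum-of-Squares

For $\epsilon<1/2$, every solution overlaps the good points, and averaging suffices. In list decoding, solutions with little overlap can be arbitrarily far away and ruin an average. We therefore first delete points until $\Theta^*$ has bounded loss on *everything* that remains. The variables are then bounded, and rounding gives the optimal rate.

## 3 Preliminaries

Log-concave laws may be supported on affine subspaces. A law is *strongly log-concave* if it has density $e^{-V}$ with $V-\|x\|^2/2$ convex. For matrices, $\|\cdot\|$ is the Frobenius norm.

**Fact 3.1 (see [LV07]).** Log-concavity is preserved by linear maps, convolutions and weak limits. Isotropic log-concave laws on $\mathbb R^\ell$ have uniformly exponential tails. On $\mathbb R$, their densities are at most $\min(1,Ce^{-|t|/C})$.

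**Fact 3.2 (Stochastic Localization [Eld13]).** Let $\mu$ be isotropic, log-concave and compactly supported. There are random probability measures $(\mu_t)_{t\ge0}$ with $\mu_0=\mu$, means $\bar x_t$ and invertible covariances $A_t$ such that
$$\frac{d\mu_t}{d\mu}\propto e^{\langle c_t,x\rangle-x^\top Q_tx/2},\qquad Q_t=\int_0^tA_s^{-1}\,ds .$$
For every polynomial $f$, the process $\mu_t(f)=\int f\,d\mu_t$ is a martingale, with quadratic variation rate $\|A_t^{-1/2}\mathrm{Cov}_{\mu_t}(x,f)\|^2$.

This rate is at most $\mu_t(f^2)$, and matrix inversion is operator convex. Hence
$$\mathbb E\big(\mu_h(f)-\mu(f)\big)^2\le h\,\mu(f^2),\qquad Q_h^{-1}\preceq h^{-2}\int_0^hA_t\,dt. \tag{1}$$

Call $\nu=e^{-V}dx$ *regular* if it is centered, $V$ is smooth, $\nabla^2V\succeq I$, and each derivative of $V$ of order at least two is bounded. Let $\mathcal S$ be the class of smooth functions all of whose derivatives grow at most polynomially.

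**Fact 3.3 (Langevin Semigroup).** Let $\nu$ be regular, $L=\Delta-\langle\nabla V,\nabla\rangle$ and $P_t=e^{tL}$. For $g\in\mathcal S$, the function $f=\int_0^\infty(P_tg-\nu(g))\,dt$ lies in $\mathcal S$ and solves $-Lf=g-\nu(g)$. Moreover,
$$\|\nabla P_tg\|^2\le \frac{P_t(g^2)}{e^{2t}-1}. \tag{2}$$

Inequality (2) is the reverse local Poincaré inequality [BGL14, §4.7]. The regularity of $f$ follows by differentiating the Langevin flow, whose spatial derivatives of each order are $O(e^{-t})$.

**Fact 3.4 (Polynomial Approximation; see [Fre71]).** Let $\varrho$ be a finite measure on $\mathbb R$ with a finite exponential moment. Polynomials are dense in $L^p(\varrho)$ for $1\le p<\infty$. Every compactly supported continuous function is an $L^1(\varrho)$ limit of polynomials that majorize it.

**Fact 3.5 (Nelson; see [Sch12, Ch. 7]).** Let $Z_1,\dots,Z_\ell$ be commuting symmetric operators on a dense invariant subspace of a Hilbert space. Suppose each $g$ in the subspace satisfies $\|Z_i^jg\|\le C_g^{\,j}\,j!$ for all $i$ and $j\ge1$. Then the closures of the $Z_i$ are self-adjoint and have a joint spectral measure.

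### 3.1 SoS Background

For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. We write $\mathcal A\vdash_D f\ge0$ if $f$ is a sum of terms of degree at most $D$ of two kinds: squares times products of inequality constraints of $\mathcal A$, and multiples of its equality constraints. A degree-$D$ *pseudo-expectation* satisfying $\mathcal A$ is a linear functional $\tilde{\mathbb E}$ with $\tilde{\mathbb E}1=1$ that is nonnegative on all such terms. It obeys the Cauchy–Schwarz inequality.

For fixed $D$, convex optimization over pseudo-expectations takes polynomial time. As is customary, we ignore numerical precision. We use the following standard rules.

- **Quadratic forms.** If $B$ is a positive semidefinite form on functions and $g(v,x)$ is polynomial in $v$, then $B(g,g)\succeq0$. Indeed, its Gram matrix in the monomials of $v$ is positive semidefinite.
- **Powers.** If $0\preceq f\preceq g$, then $f^j\preceq g^j$.
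- **Classical inequalities.** We have $\langle u,v\rangle^2\preceq\|u\|^2\|v\|^2$ and $z^{2a}\preceq\sum_i z_i^{2|a|}$.
- **Jensen and Minkowski.** Let $p$ be even and $f$ a random polynomial. Then $(\mathbb Ef)^p\preceq\mathbb Ef^p$, and $(\mathbb E\tilde{\mathbb E}f^p)^{1/p}$ is a seminorm. Both hold because nonnegative binary forms are sums of squares.

## 4 Certifiability of Log-Concave Marginals

Let $v$ have columns $v_1,\dots,v_\ell$, and put $Z=v^\top x$. We use two known certificates.

**Fact 4.1 ([Sto26], [DHPT24]).** There is an absolute constant $C$ such that the following hold for all even $p$.

1. If $\mu$ is isotropic and log-concave, then $\mu(Z_i^p)\preceq(Cp)^p\|v_i\|^p$.
2. If $\nu$ is centered and strongly log-concave, hence subgaussian, then $\nu(Z_i^p)\preceq(Cp)^{p/2}\|v_i\|^p$.

For a centered strongly log-concave $\nu$, let $F^\nu$ be the family of polynomials
$$F_*=\|v\|^2,\qquad F_a=\nu(Z^a)\quad(a\ne0).$$
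By Jensen's inequality and Fact 4.1(2), there are dimension-free constants $C_a$ with
$$F_a^2\preceq C_aF_*^{|a|}. \tag{3}$$

### 4.1 Strongly Log-Concave Measures

**Proposition 4.2.** *Let $\nu_n$ be regular measures in arbitrary dimensions, and let $\tilde{\mathbb E}_n$ be pseudo-expectations in $v$ whose degrees tend to infinity. Suppose there is a point $\eta=(\eta_*,(\eta_a)_a)$ such that $\tilde{\mathbb E}_nf(F^{\nu_n})\to f(\eta)$ for every polynomial $f$. Then the $\eta_a$ are the moments of a centered log-concave law on $\mathbb R^\ell$.*

*Proof.* Write $\eta_*=r^2$. If $r=0$, then (3) gives the moments of a point mass at the origin. So assume $r>0$.

**Step 1: The limit space.** All limits in $n$ are taken along a fixed nonprincipal ultrafilter. Consider sequences $g=(g_n)$, where $g_n(v,x)$ is a polynomial in $v$ with coefficients in $\mathcal S$ and with degree bounded in $n$. Let $\mathcal P$ consist of those for which
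$$\|g\|_p:=\lim_n\big(\tilde{\mathbb E}_n\,\nu_n(g_n^p)\big)^{1/p}<\infty\quad\text{for all even }p.$$
By Minkowski and Cauchy–Schwarz, $\mathcal P$ is an algebra. It contains $1$, $\|v\|^2$ and the $Z_i$, and $\|Z_i\|_p\le r\sqrt{Cp}$. The element $\|v\|^2-r^2$ has norm zero. By Cauchy–Schwarz, we may therefore replace $\|v\|^2$ by $r^2$ in any limiting expectation of a product from $\mathcal P$.

Let $\mathcal H$ be the completion of $\mathcal P$, modulo null vectors, under
$$\langle g,g'\rangle=\lim_n\tilde{\mathbb E}_n\,\nu_n(g_ng_n').$$
The map $\Pi g=(\nu_n(g_n))_n$ preserves $\mathcal P$ by Jensen, and it extends to an orthogonal projection of $\mathcal H$.

Multiplication by $Z_i$ is symmetric. It preserves null vectors, since $\|Z_ig\|_2^2=\langle g,Z_i^2g\rangle$. Also,
$$\|Z_i^jg\|_2\le\|Z_i\|_{4j}^j\,\|g\|_4\le(4Cr^2j)^{j/2}\|g\|_4. \tag{4}$$
Fact 3.5 now defines $\phi(Z)$ for every bounded Borel function $\phi$ on $\mathbb R^\ell$. Let $\pi$ be the joint spectral measure of the vector $1$. Its moments are the $\eta_a$, so it is centered. We show that it is log-concave.

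**Step 2: The Poisson operator.** For $g\in\mathcal P$, apply Fact 3.3 to each coefficient to solve $-Lf=g-\Pi g$. Define
$$K_ig=\langle v_i,\nabla_x f\rangle,\qquad K=(K_1,\dots,K_\ell).$$
Inequality (2) is quadratic in $g$, so
$$\langle v_i,\nabla P_tg\rangle^2\preceq\|v\|^2\|\nabla P_tg\|^2\preceq\frac{\|v\|^2P_t(g^2)}{e^{2t}-1}.$$
Let $p$ be $2$ or a multiple of $4$. Raise this to the power $p/2$, apply Jensen to $P_t$, and integrate against the invariant measure $\nu_n$. Then use Minkowski's inequality in $t$ and let $n\to\infty$. This gives
$$\|K_ig\|_p\le r\|g\|_p\int_0^\infty\frac{dt}{\sqrt{e^{2t}-1}}\le 2r\|g\|_p .$$
Thus $K_i$ preserves $\mathcal P$ and extends to a bounded operator on $\mathcal H$. Also $K\Pi=0$.

**Step 3: Three relations.** From now on, functions on $\mathbb R^\ell$ and their derivatives are evaluated at $Z$. Let $\phi,q$ be smooth and bounded, with bounded first and second derivatives, and put $\rho=q^2$. Let $g\in\mathcal H$ satisfy $\Pi g=0$, and put $b=Kg$. We claim that
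$$\Pi(\phi\,1)=\pi(\phi)\,1, \tag{5}$$
$$\Pi(\phi\, g)=\Pi(\nabla\phi\cdot b), \tag{6}$$
$$\langle g,\rho g\rangle-2\langle g,\nabla\rho\cdot b\rangle+\langle b,(\nabla^2\rho)\,b\rangle\ge r^{-2}\langle b,\rho b\rangle. \tag{7}$$

First take polynomials $\phi,q$, and take $g=g'-\Pi g'$ with $g'\in\mathcal P$. Relation (5) holds because $\|F_a-\eta_a\|_2=0$. Relation (6) is integration by parts. For (7), we use the weighted Bochner identity
$$\int\Big[\rho\,(Lf)^2+2\,Lf\,(\nabla\rho\cdot b)+b^\top(\nabla^2\rho)\,b\Big]d\nu_n=\int\rho\Big[\|\nabla^2f\|^2+\nabla f^\top(\nabla^2V)\nabla f\Big]d\nu_n .$$
It follows by integrating by parts and using $\nabla Lf=L\nabla f-(\nabla^2V)\nabla f$. Both sides are polynomials in $v$. Since $\rho=q^2$ and $\nabla^2V\succeq I$, the right side times $\|v\|^2$ dominates $\int\rho\,\|b\|^2d\nu_n$ in the SoS order. Taking limits gives (7).

By (4), the spectral measure of each vector of $\mathcal P$ has Gaussian tails. Taylor expansion and dominated convergence therefore extend (5)–(7) to trigonometric polynomials $\phi,q$. General $\phi,q$ are bounded pointwise limits of these, together with two derivatives. Finally, all operators involved are now bounded, so the relations extend to every $g\in\ker\Pi$.

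**Step 4: Solving the weighted equation.** Let $W$ be smooth and constant outside a compact set, with $\nabla^2W\succeq-\frac1{2r^2}I$. For $s\in[0,1]$, define
$$\rho_s=e^{-sW},\qquad T_sg=g+s\,\nabla W\cdot Kg .$$
If $\Pi g=0$, then (6) and (7) become
$$\Pi(\rho_sT_sg)=0,\qquad \langle T_sg,\rho_sT_sg\rangle\ge\big\langle b,\rho_s\,(s\nabla^2W+r^{-2}I)\,b\big\rangle. \tag{8}$$
For general $g$, write $g=c+g_0$ with $c=\Pi g$. Then $T_sg=c+T_sg_0$. By (8), these two summands are orthogonal under the weight $\rho_s$, so
$$\langle T_sg,\rho_sT_sg\rangle\ge\tfrac1{2r^2}\langle Kg,\rho_sKg\rangle .$$
The weights $\rho_s$ are bounded above and below, uniformly in $s$. Hence $\|Kg\|_2\le C\|T_sg\|_2$, and so $\|g\|_2\le C'\|T_sg\|_2$, with $C'$ independent of $s$.

Thus any invertible $T_s$ has an inverse of norm at most $C'$. By a Neumann series, invertibility then extends to an interval of fixed length around $s$. Since $T_0=I$, the operator $T_1$ is invertible.

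**Step 5: A Brascamp–Lieb inequality for $\pi$.** Put $\rho=e^{-W}$ and $U=\lambda_{\min}(\nabla^2W)+r^{-2}$, so that $U\ge\frac1{2r^2}$. Let $\psi$ be a test function as in Step 3 with $\pi(\rho\psi)=0$. Solve $T_1g=\psi\,1$, and put $c=\Pi g$. By (8) and (5),
$$\langle c,\rho c\rangle=\langle c,\rho\,T_1g\rangle=\langle c,\Pi(\rho\psi\,1)\rangle=0 .$$
So $c=0$. Now (6) with $\phi=\rho\psi$ gives
$$\pi(\rho\psi^2)=\langle\rho\psi\,1,T_1g\rangle=\langle\rho\nabla\psi\,1,b\rangle .$$
On the other hand, (8) gives $\langle b,\rho Ub\rangle\le\pi(\rho\psi^2)$. By Cauchy–Schwarz,
$$\pi(\rho\psi^2)\le\pi\big(\rho\,\|\nabla\psi\|^2/U\big). \tag{9}$$

**Step 6: Log-concavity.** Fix $t>0$ and $z_0\in\mathbb R^\ell$. Take $W(z)=\varphi(\|z-z_0\|)$, where $\varphi(s)=ts^2/2$ for $s\le R$. Beyond $R$, let $\varphi$ be smooth, nondecreasing and eventually constant, with $\varphi''\ge-\frac1{2r^2}$. This $W$ is admissible, and $U\ge t$ on the ball of radius $R$ about $z_0$.

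Let $\pi'$ be the probability measure proportional to $e^{-t\|z-z_0\|^2/2}\pi$. Letting $R\to\infty$ in (9) gives $\mathrm{Var}_{\pi'}\psi\le1/t$ for every $1$-Lipschitz test function $\psi$. Approximating linear functions gives $\mathrm{Cov}(\pi')\preceq I/t$.

The Hessian at $z_0$ of the log-density of $\pi*\mathcal N(0,I/t)$ equals $t^2\mathrm{Cov}(\pi')-tI\preceq0$. So this convolution is log-concave for every $t$. Letting $t\to\infty$ shows that $\pi$ is log-concave. ∎

### 4.2 Conditioning

The next lemma supplies the deterministic moments that Proposition 4.2 requires.

**Lemma 4.3.** *Let $\Lambda$ be a linear functional on polynomials in $\xi_*,(\xi_a)_a$ with $\Lambda(1)=1$. Suppose that $\Lambda(\xi_*^p)\le(Cp^2)^p$ for all $p\ge1$, and that for every polynomial $f$,*
$$\Lambda(f^2)\ge0,\qquad\Lambda(\xi_*f^2)\ge0,\qquad\Lambda\big((C_a\xi_*^{|a|}-\xi_a^2)f^2\big)\ge0 .$$
*If $\Lambda(\Phi)<0$, then there are a point $\eta$ with $\Phi(\eta)<0$ and polynomials $u_k$ such that $\Lambda(u_k^2f)\to f(\eta)$ for every polynomial $f$.*

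*Proof.* By Stieltjes' theorem, $\Lambda$ is represented on polynomials in $\xi_*$ by a measure $\varrho$ on $[0,\infty)$. The growth assumption gives $\sqrt{\xi_*}$ an exponential moment. Apply Fact 3.4 to the symmetrized law of $\sqrt{\xi_*}$ and take even parts. This shows that polynomials are dense in $L^8(\varrho)$.

Fix $R>0$. Choose polynomials $q_k\to\mathbf 1_{[0,R]}$ and $s_k\to\sqrt{(R-\xi_*)_+}$ in $L^8(\varrho)$. For every univariate polynomial $u$,
$$|\Lambda(u(\xi_*)f)|\le\|u\|_{L^2(\varrho)}\,\Lambda(f^2)^{1/2}.$$
So $\Lambda_R(f)=\lim_k\Lambda(q_k^2f)$ exists, and it tends to $\Lambda(f)$ as $R\to\infty$. It inherits the three positivity properties. In addition,
$$\Lambda_R\big((R-\xi_*)f^2\big)=\lim_k\Lambda(s_k^2f^2)\ge0 .$$

Choose $R$ with $\Lambda_R(\Phi)<0$. In the seminorm $\Lambda_R(f^2)^{1/2}$, multiplication by $\xi_*$ is bounded, and hence so is multiplication by each $\xi_a$. By the spectral theorem, $\Lambda_R$ is integration against a finite measure on a countable product of compact intervals.

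Pick $\eta$ in the support of this measure with $\Phi(\eta)<0$. By Stone–Weierstrass, there are polynomials $u_k'$ with $\Lambda_R(u_k'^2f)\to f(\eta)$ for all $f$. A diagonal choice among the products $u_k'q_j$ proves the lemma. ∎

### 4.3 General Log-Concave Measures

*Proof of Theorem 1.3.* Write $M_a=\mu(Z^a)$.

**Duality.** Suppose the theorem fails. For each $n$ there is then an isotropic log-concave $\mu=\mu^{(n)}$ for which $\Psi(M)\ge0$ has no proof of degree $2n$. Separation gives a nonzero linear functional that is nonnegative on all such proofs and nonpositive on $\Psi(M)$.

This functional is positive on $1$. Otherwise it would vanish on every $\|v\|^{2j}$, hence on every squared monomial, and hence everywhere by Cauchy–Schwarz. After normalizing, we have a pseudo-expectation $\tilde{\mathbb E}_n$ satisfying $v^\top v=I$ with $\tilde{\mathbb E}_n\Psi(M)\le0$.

By Fact 3.1, the relevant moments of isotropic log-concave laws on $\mathbb R^\ell$ form a compact set. So $\Psi\ge3\gamma$ on this set for some $\gamma>0$. Restrict $\mu$ to a large ball and make it isotropic again. We may then assume that $\mu$ has compact support and that $\tilde{\mathbb E}_n\Psi(M)\le\gamma$.

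**Removing isotropy.** Let $S$ be the $\ell\times\ell$ matrix of second moments, and put
$$\Phi=\Psi-2\gamma+C\|S-I\|^{2j}.$$
Every centered log-concave law is the image of an isotropic one under $S^{1/2}$. So $\Psi\ge2\gamma$ when $S$ is near $I$, and $|\Psi|$ grows at most polynomially in $\|S\|$. For large $j$ and $C$, it follows that
$$\Phi\ge0\text{ on the moments of every centered log-concave law on }\mathbb R^\ell. \tag{10}$$
The penalty vanishes when $v^\top v=I$, so $\tilde{\mathbb E}_n\Phi(M)\le-\gamma$.

**Localization.** Run the process of Fact 3.2 from $\mu$ for time $h$. Let $\nu$ be the law of $Q_h^{1/2}(x-\bar x_h)$ under $\mu_h$. It is centered, strongly log-concave and compactly supported. Let $F$ be the family $F^\nu$ evaluated at $Q_h^{-1/2}v$, that is,
$$F_*=\mathrm{tr}(v^\top Q_h^{-1}v),\qquad F_a=\mu_h\big((Z-\mu_h(Z))^a\big).$$

Write $\|f\|_p=(\mathbb E\tilde{\mathbb E}_nf^p)^{1/p}$, where $\mathbb E$ is over the localization. For each fixed even $p$, the following bounds hold for all large $n$, with constants independent of $n$ and $h$.

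Put $M_a'=\mu_h(Z^a)$. By Jensen and Fact 4.1(1), the norms $\|M_a\|_p$ and $\|M_a'\|_p$ are bounded. The first inequality in (1) is quadratic in $f$, so it gives $\|M_a'-M_a\|_2=O(\sqrt h)$.

Central moments are polynomials in raw moments. So $\Phi(F)=\Phi'(M')$ for a fixed polynomial $\Phi'$, and $\Phi'(M)=\Phi(M)$ because $\mu$ is centered. Write
$$\Phi'(M')-\Phi'(M)=\sum_a(M'_a-M_a)\,r_a(M,M')$$
with fixed polynomials $r_a$. By Cauchy–Schwarz, $\mathbb E\tilde{\mathbb E}_n\Phi(F)\le-\gamma+O(\sqrt h)$. Fix $h$ so that this is at most $-\gamma/2$.

The second inequality in (1) gives $0\preceq F_*\preceq h^{-2}\sum_i\int_0^h\mu_t(Z_i^2)\,dt$. By Minkowski, Jensen and Fact 4.1(1),
$$\|F_*\|_p\le \ell\,(2Cp)^2/h. \tag{11}$$

**Conclusion.** By (3) and (11), there is a subsequence along which
$$\Lambda(f)=\lim_n\mathbb E\tilde{\mathbb E}_nf(F)$$
exists for all polynomials $f$. This functional satisfies the hypotheses of Lemma 4.3. Let $\eta$ be the resulting point, so that $\Phi(\eta)<0$.

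Enumerate the monomials as $f_1,f_2,\dots$, and put $e_k=\sum_{i\le k}(f_i-f_i(\eta))^2$. For each $k$, the lemma gives a polynomial $u$ with $\Lambda(u^2e_k)<\Lambda(u^2)/k$. So for some large $n$ and some outcome of the localization,
$$\tilde{\mathbb E}_n[u(F)^2e_k(F)]<\tfrac1k\,\tilde{\mathbb E}_n[u(F)^2].$$
Reweight $\tilde{\mathbb E}_n$ by $u(F)^2$, and change variables to $Q_h^{-1/2}v$. We obtain a measure $\nu_k$ and a pseudo-expectation $\tilde{\mathbb E}'_k$ of degree at least $k$ with
$$\tilde{\mathbb E}_k'\,e_k(F^{\nu_k})<1/k .$$

Finally, replace $\nu_k$ by the law of $\sqrt{1-\tau}\,x+\sqrt\tau\,g$, where $x\sim\nu_k$ and $g$ is an independent standard Gaussian. This operation preserves strong log-concavity. The result is regular because $\nu_k$ has compact support. For small $\tau$, the strict inequality persists.

Proposition 4.2 now shows that the $\eta_a$ are the moments of a centered log-concave law. Since $\Phi(\eta)<0$, this contradicts (10). ∎

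### 4.4 Anti-Concentration

*Proof of Corollary 1.4.* Choose an even, compactly supported, continuous $\phi\ge\mathbf 1_{[-\delta,\delta]}$ with $\int\phi\le2\delta+\gamma/3$. By Fact 3.4 and symmetrization, there is an even polynomial $p\ge\phi$ with
$$\int(p-\phi)\,Ce^{-|t|/C}dt\le\gamma/3 .$$
By Fact 3.1, $\mathbb E\,p(Y)<2\delta+\gamma$ for every isotropic log-concave $Y\in\mathbb R$. Apply Theorem 1.3 with $\ell=1$. ∎

We now put this in the form our algorithms use. For points $x_1,\dots,x_m$ and variables $v\in\mathbb R^d$ and $w\in\mathbb R^m$, define
$$N=\|v\|_\Sigma^2,\qquad\beta=\frac1m\sum_iw_i,\qquad\mathcal E=\frac1m\sum_iw_i\langle v,x_i\rangle^2 .$$

**Lemma 4.4 (Certificate for Samples).** *For every $\delta_0>0$ there is $D$ such that $m\ge(2d)^D$ independent samples from $\mathcal D$ have the following properties with probability $0.99$. First, $\frac1m\sum_ix_ix_i^\top\preceq2\Sigma$. Second, for every power of two $\delta\in[\delta_0,1]$,*
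$$\{w_i^2=w_i\}_i\ \vdash_{O(D)}\ N^D\big(\mathcal E-\delta^2(\beta-3\delta)N\big)\ge0. \tag{12}$$

*Proof.* By a linear change of variables, assume $\Sigma=I$. Take $p$ from Corollary 1.4 with $\gamma=\delta/2$. There are $d^{O(\deg p)}$ relevant empirical moments, each of bounded variance. By Chebyshev's inequality, with the stated probability the covariance bound holds and, for each $\delta$, the coefficients of
$$\frac1m\sum_ip(\langle v,x_i\rangle)-\mathbb E\,p(\langle v,x\rangle)$$
have $\ell_1$ norm at most $\delta/2$. On the sphere, every monomial is certifiably in $[-1,1]$. So $\frac1m\sum_ip(\langle v,x_i\rangle)\le3\delta$ has a proof on the sphere.

The univariate polynomials $p(t)$ and $p(t)-1+t^2/\delta^2$ are nonnegative, and hence sums of squares. Therefore $w_i^2=w_i$ proves
$$w_i\big(1-\langle v,x_i\rangle^2/\delta^2\big)\le w_i\,p(\langle v,x_i\rangle)\le p(\langle v,x_i\rangle).$$
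Averaging over $i$ proves $\mathcal E-\delta^2(\beta-3\delta)N\ge0$ on the sphere.

This polynomial is a quadratic form in $v$. Average its proof over $v\mapsto\pm v$, so that each squared polynomial is even or odd in $v$. Then homogenize with powers of $N$. This gives (12). ∎

We call such a sample *$\delta_0$-certified*. For $v\ne0$ and $t\ge\delta_0$, it satisfies
$$\#\{i:|\langle v,x_i\rangle|\le t\|v\|_\Sigma\}\le16\,tm. \tag{13}$$
To see this for $t\le1/16$, let $w$ indicate this set and take $\delta\in[2t,4t)$. Then $\mathcal E\le\beta\delta^2N/4$, so (12) gives $\beta\le4\delta$.

**Lemma 4.5 (Overlap Implies Closeness).** *For every $R$ there are $\delta_0$ and $D'$ such that, for every $\delta_0$-certified sample and every $s>0$,*
$$\{w_i^2=w_i,\ \ \mathcal E\le s^2\beta,\ \ N\le Rs^2\}\ \vdash_{D'}\ \beta^2N\le(17s)^2 .$$

*Proof.* Scale so that $s=1$. Let $\delta_0$ be a power of two with $36\delta_0^2R\le1$. By (12), the constraints prove
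$$0\le\beta\le1,\qquad 0\le N\le R,\qquad N^D\big(\beta-\delta^2(\beta-3\delta)N\big)\ge0$$
for every power of two $\delta\in[\delta_0,1]$. Regard these as constraints on a point $(\beta,N)\in\mathbb R^2$.

If $\beta<6\delta_0$, then $\beta^2N\le1$. Otherwise choose $\delta$ with $6\delta\le\beta<12\delta$. Then $N\le2/\delta^2$, so $\beta^2N\le288$.

Thus $289-\beta^2N$ is positive on a compact planar set whose description depends only on $R$. Schmüdgen's Positivstellensatz [Sch91] states that a polynomial positive on a compact set defined by polynomial inequalities has an SoS proof from those inequalities. Substitute the polynomials $\beta$ and $N$ into that proof. ∎

## 5 Robust Regression in Polynomial Time

Let $G$ be the set of good indices. We condition on the clean covariates being $\delta_0$-certified, where $\delta_0$ is small in terms of $\epsilon$ or $\alpha$. When applying Section 4.4, we substitute $0$ for $w_i$ outside $G$, so that $\beta$ and $\mathcal E$ are sums over $G$. All pseudo-expectations have a sufficiently large degree depending only on $\epsilon$ or $\alpha$.

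### 5.1 A Minority of Outliers

The estimator finds a pseudo-expectation satisfying
$$\Big\{\,w_i^2=w_i,\quad\sum_iw_i\ge(1-\epsilon)n,\quad w_i(y_i-\langle\Theta,x_i\rangle)^2\le\sigma^2w_i\,\Big\}$$
and outputs $\tilde{\mathbb E}\Theta$.

*Proof of Theorem 1.5.* The pair $(\mathbf 1_G,\Theta^*)$ is feasible. Put $m=n$, $v=\Theta-\Theta^*$ and $\kappa=1-2\epsilon$. The constraints prove $\beta\ge\kappa$ and $\mathcal E\le4\sigma^2\beta$.

Take a power of two $\delta\in(\kappa/12,\kappa/6]$, so that $\beta-3\delta\ge\beta/2$. Enlarge $D$ in (12) so that $2^{-D}\le\kappa$. Put $a_j=\tilde{\mathbb E}[\beta N^j]$ and $\tau=8\sigma^2/\delta^2$. Then (12) gives $a_{D+1}\le\tau a_D$.

By Cauchy–Schwarz, the sequence $(a_j)$ is log-convex, so $a_{D+1}\le\tau^{D+1}a_0\le\tau^{D+1}$. Therefore
$$\|\tilde{\mathbb E}v\|_\Sigma^2\le\tilde{\mathbb E}N\le\big(\tilde{\mathbb E}N^{D+1}\big)^{\frac1{D+1}}\le\big(a_{D+1}/\kappa\big)^{\frac1{D+1}}\le2\tau\le(48\sigma/\kappa)^2.\qquad∎$$

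### 5.2 A Majority of Outliers

Assume for simplicity that $4$ divides $m$. Let $\theta=c\alpha$ and $\lambda=c\alpha^2\theta^6$, for a small absolute constant $c$. Put $z_i=(x_i,y_i)$. For $u=(u',u_0)\in\mathbb R^d\times\mathbb R$ and weights $p\in[0,1]^n$, define
$$B_p(u)=\frac1n\sum_ip_i\langle u,z_i\rangle^2+\sigma^2u_0^2 .$$
Call $u$ *thin* if $B_p(u)=1$, $\sigma|u_0|\le\theta^3$, and the points with $|\langle u,z_i\rangle|\le\theta^3$ have total weight at least $m/8$.

We use two constraint systems, indexed by weights $p$ and by sets $S\subseteq[n]$. Both include $w_i^2=w_i$ and $\sum_iw_i=m/4$. The remaining constraints are
$$\mathcal A_p:\quad B_p(u)=1,\quad\sigma^2u_0^2\le\lambda,\quad w_i\langle u,z_i\rangle^2\le16\lambda w_i;$$
$$\mathcal B_S:\quad w_i=0\ \ (i\notin S),\quad w_i(y_i-\langle\Theta,x_i\rangle)^2\le\sigma^2w_i,\quad\frac1n\sum_{i\in S}(y_i-\langle\Theta,x_i\rangle)^2\le\frac{2\sigma^2}\lambda .$$

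> **Algorithm 5.1 (List-Decodable Regression).**
>
> **Stage 1.** Starting from $p=\mathbf 1$, grow a tree of weight vectors as follows.
>
> 1. If $B_p$ is positive definite and the relaxation of $\mathcal A_p$ is feasible, find the pseudo-expectation minimizing $\|\tilde{\mathbb E}w\|$. For all $i,j$, write $\tilde{\mathbb E}[w_iw_juu^\top]$ as a sum of outer products. Scale each resulting vector to have $B_p=1$, and test whether it is thin.
> 2. If no thin vector is found, make $p$ a leaf and record $S=\{i:p_i\ge1/2\}$. Otherwise, let $u$ be thin.
> 3. *Split.* If the points with $|\langle u,z_i\rangle|>\theta$ have weight at least $m/8$, create two children. The first sets their weights to zero. The second sets to zero the weights of the points with $|\langle u,z_i\rangle|\le\theta^3$.
> 4. *Filter.* Otherwise, create one child by multiplying each $p_i$ by $1-\langle u,z_i\rangle^2/\max_{j:p_j>0}\langle u,z_j\rangle^2$.
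>
> **Stage 2.** Consider convex combinations $\tilde{\mathbb E}=\sum_St_S\tilde{\mathbb E}_S$ over the recorded sets, where $\tilde{\mathbb E}_S$ satisfies $\mathcal B_S$. Find one minimizing $\|\tilde{\mathbb E}w\|$.
>
> **Output.** Repeat $\lceil100/\alpha\rceil$ times: draw $(S,i)$ with probability $\frac4m\,t_S\,\tilde{\mathbb E}_Sw_i$, and output $\tilde{\mathbb E}_S[w_i\Theta]/\tilde{\mathbb E}_Sw_i$.

Each split removes weight at least $m/8$, and each filter step sets a positive weight to zero. So every path has at most $8/\alpha$ splits and $n$ filter steps. The running time is polynomial for fixed $\alpha$.

### 5.3 Analysis

Both stages use the following observation from [KKK19, RY20]. Suppose some feasible solution has $w=\mathbf 1_{G_0}$ with $G_0\subseteq G$. Optimality of the minimum-norm point gives
$$\langle\tilde{\mathbb E}w,\mathbf 1_{G_0}\rangle\ge\|\tilde{\mathbb E}w\|^2\ge\frac{m^2}{16n},\qquad\text{and hence}\qquad\tilde{\mathbb E}\beta\ge\frac{\alpha}{16}. \tag{14}$$

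For Stage 1, put $v(u)=u'+u_0\Theta^*$ and $\Gamma(u)=\|v(u)\|_\Sigma^2+\sigma^2u_0^2$. Every good point satisfies
$$|\langle u,z_i\rangle-\langle v(u),x_i\rangle|\le\sigma|u_0|. \tag{15}$$
By Markov's inequality, at most $m/4$ inliers have $\langle v(u),x_i\rangle^2>8\|v(u)\|_\Sigma^2$. So for every $u$,
$$\langle u,z_i\rangle^2\le16\,\Gamma(u)\quad\text{for all but at most }m/4\text{ good points}. \tag{16}$$
Call $p$ *faithful* if $\sum_{i\in G}(1-p_i)\le m/16$. The good points then have weight at least $7m/16$.

**Lemma 5.2 (Finding a Thin Vector).** *Suppose $p$ is faithful and $\Gamma(u)<\lambda B_p(u)$ for some $u$. Then Step 1 finds a thin vector.*

*Proof.* By (13), for any $u$, good points of total weight at least $3m/16$ have $|\langle v(u),x_i\rangle|\ge\|v(u)\|_\Sigma/64$. Together with (15), this gives the inequality of quadratic forms $\Gamma\preceq O(1/\alpha)B_p$. In particular, $B_p$ is positive definite.

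By (16), the rescaled vector from the hypothesis and some $m/4$ good points satisfy $\mathcal A_p$. So (14) holds.

With $v=v(u)$, the system $\mathcal A_p$ proves $\mathcal E\le34\lambda\beta$ by (15). It also proves $N\le O(1/\alpha)$. Lemma 4.5 and (14) give
$$\tilde{\mathbb E}[\beta^2\Gamma(u)]\le O(\lambda)\le O(\lambda/\alpha^2)\,\tilde{\mathbb E}[\beta^2B_p(u)].$$
Now $\beta^2=m^{-2}\sum_{i,j\in G}w_iw_j$. By averaging, one of the vectors tested in Step 1 has $B_p(u)=1$ and $\Gamma(u)\le O(\lambda/\alpha^2)\le\theta^6/16$. By (16), good points of weight at least $3m/16$ have $|\langle u,z_i\rangle|\le\theta^3$. So this vector is thin. ∎

**Lemma 5.3 (Bounding the Loss).** *Some recorded set $S$ satisfies*
$$|S\cap G|\ge\frac{3m}8\qquad\text{and}\qquad\frac1n\sum_{i\in S}(y_i-\langle\Theta^*,x_i\rangle)^2\le\frac{2\sigma^2}{\lambda}.$$

*Proof.* We follow a path of faithful weight vectors from the root. Let $u$ be the thin vector at the current node, and put $s=\|v(u)\|_\Sigma$. The error in (15) is at most $\theta^3$.

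*Splits.* If $s\le\theta^2$, take the first child. Each deleted good point has $|\langle v(u),x_i\rangle|>\theta/2$, and there are at most $8\theta^2m$ such points. If $s>\theta^2$, take the second child. Each deleted good point has $|\langle v(u),x_i\rangle|\le2\theta s$, and by (13) there are at most $32\theta m$ such points. So all splits on the path remove good weight at most $256\,\theta m/\alpha$.

*Filter steps.* Here at least $5m/16$ good points have $|\langle v(u),x_i\rangle|\le2\theta$, so (13) forces $s\le128\theta$. Therefore
$$\sum_{i\in G}p_i\langle u,z_i\rangle^2=O(\theta^2m),\qquad\text{while}\qquad\sum_ip_i\langle u,z_i\rangle^2\ge n/2 .$$
The good points thus account for an $O(\theta^2m/n)$ share of the weight removed. The total weight is at most $n$, so all filter steps remove good weight $O(\theta^2m)$.

For small $c$, these losses sum to at most $m/16$. By induction, the path stays faithful. At its leaf, Lemma 5.2 gives $B_p\preceq\Gamma/\lambda$. Apply this to $u=(\Theta^*,-1)$, for which $\Gamma(u)=\sigma^2$. This proves the bound on the loss. Finally, faithfulness gives $|G\setminus S|\le m/8$. ∎

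*Proof of Theorem 1.6.* Put $v=\Theta-\Theta^*$. For the set from Lemma 5.3, the vector $\Theta^*$ and some $m/4$ good points satisfy $\mathcal B_S$. So (14) holds in Stage 2.

Call a recorded set $S$ *relevant* if $|S\cap G|\ge\alpha m/32$. The other sets contribute at most $\alpha/32$ to $\tilde{\mathbb E}\beta$. Let $E$ be the event that the sampled pair $(S,i)$ has $S$ relevant and $i\in G$. Then
$$\Pr[E]=4\sum_{S\text{ relevant}}t_S\,\tilde{\mathbb E}_S\beta\ge\alpha/8 .$$

Fix a relevant $S$. By (13), we have the inequality of quadratic forms
$$\sum_{i\in S\cap G}\langle v,x_i\rangle^2\succeq\Omega(\alpha^3m)\,N .$$
The last constraint of $\mathcal B_S$ bounds the left side by $O(n\sigma^2/\lambda)$. So $\mathcal B_S$ proves $N\le R\sigma^2$, with $R$ depending only on $\alpha$. It also proves $\mathcal E\le4\sigma^2\beta$. Lemma 4.5 gives $\tilde{\mathbb E}_S[\beta^2N]\le(34\sigma)^2$.

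For $i\in G$, choose $e_i$ with $\|e_i\|_\Sigma=1$ and $\langle e_i,\tilde{\mathbb E}_S[w_iv]\rangle_\Sigma=\|\tilde{\mathbb E}_S[w_iv]\|_\Sigma$. Put $e=\frac1m\sum_{i\in G}w_ie_i$. Each $w_iw_j$ is a square modulo the constraints, so $\mathcal B_S$ proves $\|e\|_\Sigma^2\le\beta^2$. Therefore
$$\frac1m\sum_{i\in G}\|\tilde{\mathbb E}_S[w_iv]\|_\Sigma=\tilde{\mathbb E}_S\langle e,v\rangle_\Sigma\le\tilde{\mathbb E}_S[\beta^2N]^{1/2}\le34\sigma .$$

It follows that a single output $\hat\Theta$ satisfies $\mathbb E\big[\mathbf 1_E\,\|\hat\Theta-\Theta^*\|_\Sigma\big]\le136\sigma$. By Markov's inequality, its error is at most $2176\,\sigma/\alpha$ with probability at least $\alpha/8-\alpha/16=\alpha/16$. One of the $\lceil100/\alpha\rceil$ outputs therefore succeeds with probability at least $0.99$. ∎

## 6 Lower Bounds

Both bounds use standard indistinguishability arguments. The second is a variant of a construction in [DKPPS21].

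**Theorem 6.1.** *Let the covariates be uniform on $[-\sqrt3,\sqrt3]^d$, and let the noise be independent and uniform on $[-\sigma,\sigma]$. For all large $n$:*

1. *If $3/8\le\epsilon<1/2$, no estimator in Model 1.1 has error at most $\sigma/(7(1-2\epsilon))$ with probability $0.9$ for every $\Theta^*$.*
2. *If $\alpha\le1/4$, any estimator in Model 1.2 that has error at most $\sigma/(10\alpha)$ with probability $0.9$ for every $\Theta^*$ needs a list of size $\Omega(d)$.*

*Proof.* Let $e_1,\dots,e_d$ be the standard basis.

(1) Put $\kappa=1-2\epsilon\le1/4$ and $t=\sigma/(2\sqrt3\,\kappa)$. The joint laws for $\Theta^*=0$ and $\Theta^*=te_1$ have overlap
$$\mathbb E\Big(1-\frac{t|x_1|}{2\sigma}\Big)_+=\frac{\sigma}{\sqrt3\,t}=2\kappa .$$
Their average is at total variation distance $\frac12-\kappa<\epsilon$ from each. With probability tending to one, the adversary can turn a sample from either law into a sample from the average. The two hyperplanes are at distance $t>2\sigma/(7\kappa)$, so no estimate is accurate for both.

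(2) Put $T=\sigma/(2\alpha)$, and let $y$ be uniform on $[-T,T]$, independent of $x$. Let $\Theta_j=Te_j/(2\sqrt3)$. Given any $x$, the event $|y-\langle\Theta_j,x\rangle|\le\sigma$ has probability $2\alpha$. Conditioned on this event, $(x,y)$ follows the linear model with hyperplane $\Theta_j$.

So for each $j$, up to an event of vanishing probability, $n$ independent draws of $(x,y)$ form a valid input with $\Theta^*=\Theta_j$. The $\Theta_j$ are at pairwise distance $T/\sqrt6>2\sigma/(10\alpha)$. Each element of the list is therefore accurate for at most one of them, and the list must have size $\Omega(d)$. ∎
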